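\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}

\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\domain}{\mathcal D}
\newcommand{\range}{\mathcal R}
\newcommand{\Ad}{A^\dag}
\newcommand{\At}{\widetilde A}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title[A nonlinear spectral calculus]{A nonlinear spectral calculus and the
Schulz--Newton method for the metric generalized inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Math\'e and Hofmann proposed the Schulz--Newton iteration, started from a
homogeneous mapping, as a regularization of the metric generalized inverse.
Their convergence proof uses a uniform smallness condition, which no continuous
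start satisfies if the range is not closed. We study when convergent starts
exist. For an injective operator with dense range on a separable Banach space
there is a Lipschitz one, provided only that the inverse is a pointwise limit of
continuous mappings. No approximation property is needed, and the nonlinear
iterates obey the filter formula known from Hilbert spaces. For non-injective
operators between separable uniformly convex spaces, the two ways of writing
the iteration behave differently. The product form can always be started so
that it converges on the domain of the metric generalized inverse and tends to
infinity in norm elsewhere. The sum form can be started as a regularization for
all operators with a given null-space of infinite codimension if and only if
the metric projection onto this null-space is linear.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

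Let $A\colon X\to Y$ be a bounded linear operator between real Banach spaces,
with null-space $N$ and range $\range(A)$, and consider the equation
\begin{equation}\label{eq:main}
Ax=y .
\end{equation}
Our interest is in the ill-posed case, where $\range(A)$ is not closed. In
Hilbert spaces the Moore--Penrose inverse is then approximated by means of the
spectral theorem, see~\cite{EHN}. In Banach spaces this tool is missing, and the
natural generalized inverse is nonlinear. We discuss this inverse in the
following framework.

\begin{assumption}[geometry]\label{ass:geo}
The spaces $X$ and $Y$ are reflexive and strictly convex, and $X$ is separable.
The metric projections $\pi_N$ onto $N$ and $\pi$ onto $\overline{\range(A)}$
are continuous.
\end{assumption}

This holds for every operator between separable uniformly convex spaces. The
\emph{metric generalized inverse} $\Ad$ of~\cite{WW} is defined on
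$\domain(\Ad)=\{y:\pi y\in\range(A)\}$, and $\Ad y$ is the solution of
$Ax=\pi y$ with least norm. It is \emph{homogeneous}, which means that it
commutes with multiplication by real numbers. Math\'e and Hofmann~\cite{MH}
introduced the following notion.

\begin{definition}[regularization]\label{def:reg}
Homogeneous mappings $X_k\colon Y\to X$, $k=0,1,\dots$, form a
\emph{regularization} if, in norm,
\begin{align}
X_ky&\to\Ad y &&\text{for all } y\in\domain(\Ad),\label{eq:reg1}\\
AX_ky&\to\pi y &&\text{for all } y\in Y.\label{eq:reg2}
\end{align}
\end{definition}

They showed that every regularization exhibits a \emph{dichotomy}:
besides~\eqref{eq:reg1} one has
\begin{equation}\label{eq:explode}
\nrm{X_ky}\to\infty\qquad\text{for all } y\notin\domain(\Ad).
\end{equation}
Their first candidate is the iteration of Schulz~\cite{Schulz}. It can be
written in \emph{product form},
\begin{equation}\label{eq:P}
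X_{k+1}y=X_k(2y-AX_ky),\tag{P}
\end{equation}
or in \emph{sum form},
\begin{equation}\label{eq:S}
X_{k+1}y=X_ky+X_k(\pi y-AX_ky).\tag{S}
\end{equation}
We call any continuous homogeneous mapping $X_0\colon Y\to X$ a \emph{start}.
Continuity at zero implies $\nrm{X_0y}\le\mathrm{const}\cdot\nrm y$. The two
forms agree for linear starts with $X_0\pi=X_0$, but not in general.

The convergence theorem in~\cite{MH} concerns~\eqref{eq:S}. It assumes that
$\pi_N$ is linear and that the start satisfies a smallness condition, which is
used in the proof as $\nrm{\pi y-AX_0y}\le\rho\nrm y$ with $\rho<1$ independent
of $y$. Under this condition, repeated correction of the residual produces a
preimage of each $y\in\overline{\range(A)}$ as a geometrically convergent
series, so the range is closed. Two questions therefore remain. Does an
ill-posed equation admit a convergent start at all? And is the linearity of
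$\pi_N$ needed?

Linear starts cannot settle the first question. For $1<p<2$ there is a closed
subspace $X$ of $\ell_p$ without the compact approximation property,
see~\cite{Sz} and~\cite[Thm.~1.g.4]{LT}. For a compact injective operator $A$ on
this space, no bounded linear mappings $G_n$ can satisfy $G_nAx\to x$ for all
$x$, since the compact operators $G_nA$ would approximate the identity uniformly
on compact sets.

We show that homogeneous mappings meet no such obstacle. Let $A$ be injective
with dense range, on an arbitrary separable Banach space. If $A^{-1}$ is a
pointwise limit of continuous mappings, then there is a Lipschitz start for
which both forms give
\begin{equation}\label{eq:filter}
X_ky=\sum_{j=1}^\infty\bigl(1-(1-\lambda_j)^{2^k}\bigr)\,\Delta_jy ,
\end{equation}
and $X_kAx\to x$ for all $x$ (Theorem~\ref{thm:universal}). The components
$\Delta_j$ are nonlinear, but the iteration acts on them exactly as it acts on
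the terms of a singular value expansion.

The answer to the second question depends on the form. Under
Assumption~\ref{ass:geo}, the product form can always be started so
that~\eqref{eq:reg1} and~\eqref{eq:explode} hold, and for compact $A$ so that it
is a regularization (Theorem~\ref{thm:product}). The sum form can be started as
a regularization whenever $\pi_N$ is linear (Theorem~\ref{thm:sum}). If $X$ is
uniformly convex, $N$ has infinite codimension and $\pi_N$ is not linear, then
there is a compact operator with null-space $N$ for which every start
of~\eqref{eq:S} fails (Theorem~\ref{thm:iff}).

Some earlier results are close to ours. Vinokurov, Petunin and
Plichko~\cite{VPP} proved that the inverse of an injective operator on a
separable space is regularizable exactly when the range of the dual operator is
norming. Kadets~\cite{Kadets} recovered the elements of any separable Banach
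space by nonlinear functions of finitely many coordinates. Our construction has
a similar starting point, and it uses Mazur's device of norming a
finite-dimensional subspace by finitely many functionals. The additional
ingredient is the algebraic identity~\eqref{eq:calculus} below, which allows a
single mapping to generate the whole approximating sequence. The Landweber
method of Sch\"opfer, Louis and Schuster~\cite{SLS} is of a different kind, as
it updates a dual variable and needs a smooth and uniformly convex space $X$.

These are existence results. The starts depend on $A$ through a sequence of
finite-dimensional constructions. We give no bound on their cost, and we do not
claim order optimality on a source set that is prescribed in advance.

Section~\ref{sec:spectral} develops the calculus for injective operators.
Sections~\ref{sec:product} and~\ref{sec:sum} treat the two forms of the
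iteration, and Section~\ref{sec:hilbert} compares the outcome with the Hilbert
space theory. Appendix~\ref{app:fund} contains auxiliary facts, and
Appendix~\ref{app:compact} the additional construction for compact operators.

\section{Spectral regularization: From linear to homogeneous resolutions}
\label{sec:spectral}

In this section Assumption~\ref{ass:geo} is replaced by the following one.

\begin{assumption}[reduced setting]\label{ass:red}
The Banach space $X\neq\{0\}$ is separable, and $A\colon X\to Y$ is injective
with dense range.
\end{assumption}

Then $Y$ is separable, and we read~\eqref{eq:S} with $\pi=I$. We first isolate
the property of truncated singular value expansions that the iteration uses.

\begin{definition}[homogeneous resolution]\label{def:res}
Continuous homogeneous mappings $P_j\colon Y\to X$, $j\ge1$, form a
\emph{resolution} of $A$ if $P_jAx\to x$ for all $x\in X$, and if
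\begin{equation}\label{eq:calculus}
P_j\Bigl(ay-\sum_{i\ge1}s_iAP_iy\Bigr)=aP_jy-\sum_{i\ge1}s_iP_{\min(i,j)}y
\end{equation}
whenever $s_i\ge0$, $\sum s_i\le a$ and $\sum s_i\nrm{P_iy}<\infty$. We put
$P_0=0$ and $\Delta_j=P_j-P_{j-1}$.
\end{definition}

\begin{proposition}\label{prop:filter}
Let $(P_j)$ be a resolution, and let $1\le L_1\le L_2\le\dots$ satisfy
$\nrm{P_jy}\le L_j\nrm y$. Put
$$
\lambda_j=4^{-j}L_j^{-2},\qquad X_0=\sum_{j\ge1}(\lambda_j-\lambda_{j+1})P_j .
$$
Then $X_0$ is a start, and both~\eqref{eq:P} and~\eqref{eq:S}
yield~\eqref{eq:filter}. Moreover,
\begin{equation}\label{eq:mean}
X_k=\sum_{j\ge0}p_{k,j}P_j
\end{equation}
with weights $p_{k,j}\ge0$ of sum one, which satisfy
\begin{equation}\label{eq:weights}
\sum_{j<l}p_{k,j}=(1-\lambda_l)^{2^k}\quad(l\ge1),\qquad
\sum_{j\ge1}p_{k,j}L_j\le2^{k/2}.
\end{equation}
In particular $X_kAx\to x$ for all $x$, and $AX_ky\to y$ whenever $AP_jy\to y$.
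\end{proposition}

\begin{proof}
Consider sequences $1\ge m_1\ge m_2\ge\dots\ge0$ with $\sum m_jL_j<\infty$. The
series
$$
G_m=\sum_{j\ge1}(m_j-m_{j+1})P_j=\sum_{j\ge1}m_j\Delta_j
$$
converge absolutely and uniformly on bounded sets, so $G_m$ is continuous and
homogeneous. Apply~\eqref{eq:calculus} with $s_i=m_i-m_{i+1}$ and
$a\in\{1,2\}$, and subtract the identities for $j$ and $j-1$. This gives
$$
\Delta_j(ay-AG_my)=(a-m_j)\Delta_jy .
$$
Hence one step of either form turns $G_m$ into $G_{m(2-m)}$. By induction,
$X_k=G_m$ with $m_j=1-(1-\lambda_j)^{2^k}$, which is~\eqref{eq:filter}.

Set $m_0=1$ and $p_{k,j}=m_j-m_{j+1}$. Then~\eqref{eq:mean} and the first part
of~\eqref{eq:weights} are immediate. The second part follows from
$$
p_{k,j}\le\min(1,2^k\lambda_j)\le2^{k/2}\lambda_j^{1/2}
=2^{k/2}2^{-j}L_j^{-1}.
$$
The weight of any finite set of indices tends to zero as $k\to\infty$. Thus the
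means~\eqref{eq:mean} preserve limits, which proves the last assertions.
\end{proof}

We turn to the existence of resolutions. Let $B_X$ be the closed unit ball of
$X$, and let $D=\overline{A(B_X)}$. Two conditions will be relevant:
\begin{align}
&A^{-1}(D)\subset cB_X\quad\text{for some }c\ge1,\label{eq:N}\\
&D\subset\range(A).\label{eq:C}
\end{align}
Both hold for reflexive $X$, because then $A(B_X)$ is weakly compact. By the
Hahn--Banach theorem, $Y\setminus D$ is covered by open half-spaces
$\{\varphi>1\}$ with $\varphi\in Y'$ and $\nrm{A'\varphi}\le1$. Countably many
suffice, and so we can fix functionals with
\begin{equation}\label{eq:D}
D=\{y:\ \varphi_i(y)\le1\text{ for all }i\ge1\},\qquad\nrm{A'\varphi_i}\le1 .
\end{equation}
We write $\Lambda_dy=(\varphi_1(y),\dots,\varphi_d(y))$. Note that
$\nrm{\Lambda_dAx}_\infty\le\nrm x$, and that~\eqref{eq:N} implies
$\nrm x\le c\sup_d\nrm{\Lambda_dAx}_\infty$.

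\begin{proposition}\label{prop:construct}
Suppose that~\eqref{eq:N} holds, and let $C=3+6c$. There are finite-dimensional
subspaces $\{0\}=F_0\subset F_1\subset\dots$ with dense union in $X$, integers
$d_1<d_2<\dots$, and homogeneous Lipschitz mappings $P_j\colon Y\to F_j$ such
that
\begin{enumerate}
\item\label{it:obs} $P_jy$ depends only on $\Lambda_{d_j}y$, and
$\Lambda_{d_j}AP_jy=\Lambda_{d_j}y$;
\item\label{it:equi} $P_j(y+Af)=P_jy+f$ for all $f\in F_{j-1}$;
\item\label{it:best} $\nrm{x-P_jAx}\le C\dist(x,F_{j-1})$ for all $x\in X$.
\end{enumerate}
These mappings form a resolution, and~\eqref{eq:calculus} holds for all real
$a,s_i$ with $\sum|s_i|(1+\nrm{P_iy})<\infty$. If also~\eqref{eq:C} holds, then
$\sup_j\nrm{P_jy}=\infty$ for every $y\notin\range(A)$.
\end{proposition}

\begin{proof}
Put $d_0=0$, and suppose that $F=F_{j-1}$ and $d_{j-1}$ have been chosen. The
unit sphere of $F$ is compact, so there is $d_j>d_{j-1}$ such that
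$\Lambda=\Lambda_{d_j}$ satisfies
\begin{equation}\label{eq:norming}
\nrm f\le2c\,\nrm{\Lambda Af}_\infty,\qquad f\in F.
\end{equation}
Let $Q$ be the canonical mapping of $Y$ onto the finite-dimensional space
$E=\Lambda(Y)/\Lambda A(F)$. As the range of $A$ is dense, $QA$ is onto. We
norm $E$ by $|\zeta|=\inf\{\nrm x:QAx=\zeta\}$. Lemma~\ref{lem:lift} in
Appendix~\ref{app:fund} provides a homogeneous Lipschitz right inverse $h$ of
$QA$, with values in a finite-dimensional space, such that
$\nrm{h(\zeta)}\le2|\zeta|$.

For $y\in Y$ we have $Q(y-Ah(Qy))=0$. By~\eqref{eq:norming} there is hence
exactly one $f(y)\in F$ with
$$
\Lambda Af(y)=\Lambda\bigl(y-Ah(Qy)\bigr).
$$
We define $P_jy=h(Qy)+f(y)$. This mapping is homogeneous and Lipschitz, and it
satisfies item~\eqref{it:obs}. Item~\eqref{it:equi} holds because $QA$ vanishes
on $F$. For $y=Ax$ we have $\nrm{h(Qy)}\le2\nrm x$, and
$\nrm{f(y)}\le6c\nrm x$ by~\eqref{eq:norming}. Thus
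$\nrm{x-P_jAx}\le C\nrm x$. By item~\eqref{it:equi} the left-hand side does not
change if an element of $F$ is added to $x$, which proves item~\eqref{it:best}.
To finish the step, let $F_j$ be spanned by $F$, the values of $h$, and the
$j$th member of a fixed dense sequence in $X$.

Item~\eqref{it:best} now gives $P_jAx\to x$. For $i\ge j$ we have
$\Lambda_{d_j}AP_iy=\Lambda_{d_j}y$. By item~\eqref{it:obs}, the left-hand side
of~\eqref{eq:calculus} therefore equals
$$
P_j\Bigl(\bigl(a-\sum_{i\ge j}s_i\bigr)y-A\sum_{i<j}s_iP_iy\Bigr).
$$
The sum over $i<j$ belongs to $F_{j-1}$. Item~\eqref{it:equi} and homogeneity
yield~\eqref{eq:calculus}.

Finally, $\varphi_i(y)=\varphi_i(AP_jy)$ for $j\ge i$. If $\nrm{P_jy}\le r$ for
all $j$, with $r>0$, then $y\in rD$ by~\eqref{eq:D}. Under~\eqref{eq:C} this
implies $y\in\range(A)$.
\end{proof}

The two propositions show that, in the reduced setting, the Schulz--Newton
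method can be made to converge whenever any method converges.

\begin{theorem}\label{thm:universal}
Under Assumption~\ref{ass:red} the following are equivalent.
\begin{enumerate}
\item[(a)] There are continuous mappings $G_n\colon\range(A)\to X$ with
$G_nAx\to x$ for all $x\in X$.
\item[(b)] The operator $A$ has a resolution.
\item[(c)] There is a start for which~\eqref{eq:P} and~\eqref{eq:S} generate
the same sequence, with $X_kAx\to x$ for all $x\in X$ and
$$
\nrm{X_ky-X_ky'}\le2^{k/2}\nrm{y-y'},\qquad y,y'\in Y.
$$
\end{enumerate}
Suppose that the $G_n$ in {\rm(a)} can be chosen continuous on $Y$, with
$\nrm{G_ny}\to\infty$ for all $y\notin\range(A)$. Then the start in {\rm(c)}
can be chosen so that $\nrm{X_ky}\to\infty$ for all $y\notin\range(A)$. For
reflexive $X$, a start with all these properties always exists.
\end{theorem}

\begin{proof}
Each of (b) and (c) implies (a). By Lemma~\ref{lem:baire} in
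Appendix~\ref{app:fund}, (a) implies~\eqref{eq:N}. Then
Proposition~\ref{prop:construct} gives (b). Apply
Proposition~\ref{prop:filter} to this resolution, with $L_j$ at least the
Lipschitz constant of $P_j$. Then (c) follows from~\eqref{eq:mean}
and~\eqref{eq:weights}.

Under the additional hypothesis, Lemma~\ref{lem:baire} also gives~\eqref{eq:C}.
For reflexive $X$ both~\eqref{eq:N} and~\eqref{eq:C} hold from the outset. Since
$\varphi_i(AP_jy)=\varphi_i(y)$ for $j\ge i$, we have
$\varphi_i(AX_ky)\to\varphi_i(y)$ for every $i$. If $\nrm{X_ky}\le r$ along a
subsequence, then~\eqref{eq:D} shows that $y\in rD\subset\range(A)$.
\end{proof}

For the resolution above we do not know that $AP_jy\to y$ in norm when
$y\notin\range(A)$. For compact operators this can be arranged by a second
construction, which is given in Appendix~\ref{app:compact}.

\begin{proposition}\label{prop:compact}
If $A$ is compact and~\eqref{eq:N} holds, then $A$ has a resolution with
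$AP_jy\to y$ for all $y\in Y$.
\end{proposition}

\section{The product form: Arbitrary null-spaces}\label{sec:product}

We return to Assumption~\ref{ass:geo} and leave aside the trivial case $A=0$.
Let $q\colon X\to Z=X/N$ be the quotient mapping, let
$Y_0=\overline{\range(A)}$, and write $A=\At q$. The operator
$\At\colon Z\to Y_0$ satisfies Assumption~\ref{ass:red}, and $Z$ is reflexive.
The formula $\sigma(qx)=x-\pi_Nx$ defines a continuous homogeneous mapping
$\sigma\colon Z\to X$, which is linear exactly when $\pi_N$ is. We have
\begin{equation}\label{eq:reduce}
q\sigma=I,\qquad\nrm{\sigma z}=\nrm z,\qquad\Ad=\sigma\At^{-1}\pi ,
\end{equation}
see Appendix~\ref{app:fund}. The product form never adds two values of $X_k$.
Its iterates therefore stay in the cone $\sigma(Z)$, whether or not this cone is
a subspace.

\begin{theorem}\label{thm:product}
Under Assumption~\ref{ass:geo} there is a start for which the
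iterates~\eqref{eq:P} are continuous and satisfy
$$
X_ky\to\Ad y\quad\text{if }y\in\domain(\Ad),\qquad
\nrm{X_ky}\to\infty\quad\text{if }y\notin\domain(\Ad).
$$
If $A$ is compact, then the start can be chosen so that, in addition, the
iterates form a regularization in the sense of Definition~\ref{def:reg}.
\end{theorem}

\begin{proof}
Let $G_k\colon Y_0\to Z$ be the iterates provided by
Theorem~\ref{thm:universal} for $\At$, and put $X_0=\sigma G_0\pi$. Suppose that
$X_k=\sigma G_k\pi$. Then $AX_ky=\At G_k\pi y\in Y_0$. Since $\pi$ is
homogeneous and commutes with translations by elements of $Y_0$,
$$
X_{k+1}y=\sigma G_k\bigl(2\pi y-\At G_k\pi y\bigr)=\sigma G_{k+1}\pi y .
$$
So $X_k=\sigma G_k\pi$ for all $k$. Both limits follow
from~\eqref{eq:reduce} and the continuity of $\sigma$.

If $A$ is compact, then so is $\At$, and we take $G_k$ from
Propositions~\ref{prop:filter} and~\ref{prop:compact} instead. This
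gives~\eqref{eq:reg1} as before, and $AX_ky=\At G_k\pi y\to\pi y$ for all $y$.
As $A(B_X)$ is closed, \eqref{eq:explode} follows.
\end{proof}

For non-compact $A$ the theorem does not assert~\eqref{eq:reg2} outside
$\domain(\Ad)$. Remark~\ref{rem:project} gives an iteration which has this
property.

\section{The sum form: Linear metric projections}\label{sec:sum}

For $y\in Y_0$ consider the stationary iteration
\begin{equation}\label{eq:stat}
x_0(y)=0,\qquad x_{n+1}(y)=x_n(y)+X_0y_n,\qquad y_n=y-Ax_n(y).
\end{equation}
Each step depends only on the current residual, so that
\begin{equation}\label{eq:cocycle}
x_{n+m}(y)=x_n(y)+x_m(y_n).
\end{equation}
By induction, the iterates~\eqref{eq:S} satisfy $X_ky=x_{2^k}(y)$ on $Y_0$.

\subsection{A start with convergent residuals}

The identity~\eqref{eq:calculus} allows the coefficients $s_i$ to depend on
$y$. We use this freedom to apply $P_j$ only where it reduces the residual.
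Data outside the range are handled by rank-one corrections. These are applied
only where the growth of $\nrm{P_jy}$ shows them to be small in comparison with
the error.

\begin{proposition}\label{prop:gated}
Under Assumption~\ref{ass:red}, suppose that~\eqref{eq:N} and~\eqref{eq:C}
hold. There is a Lipschitz start for which~\eqref{eq:stat} satisfies
$y_n\to0$ for all $y\in Y$, and $x_n(Ax)\to x$ for all $x\in X$.
\end{proposition}

\begin{proof}
Take $P_j$ and $F_j$ from Proposition~\ref{prop:construct}, with Lipschitz
constants $1\le L_1\le L_2\le\dots$.

\emph{The start.} For $y\ne0$ choose $\psi\in Y'$ with $\psi(y)=1$, and
$v\in\bigcup F_j$ with $\nrm{y-Av}<\nrm y/2$. The operator $V=\psi(\cdot)v$
satisfies $\nrm{y'-AVy'}<\nrm{y'}/2$ for all $y'$ in a neighborhood of $y$.
Countably many of these neighborhoods cover $Y\setminus\{0\}$. List the
corresponding operators as $V_1,V_2,\dots$, inserting zero operators so that
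$V_j(Y)\subset F_j$. Put
$$
M_j=1+L_j\nrm A,\qquad\Theta_j=2^{j+3}M_j\nrm{V_j},\qquad
w_j=\frac{2^{-j-1}}{L_j+\nrm{V_j}},
$$
and
\begin{align*}
O_j&=\{y:\ \nrm{y-AP_jy}<\nrm y/2\},\\
O_j'&=\{y:\ \nrm{y-AV_jy}<\nrm y/2,\ \ \sup\nolimits_l\nrm{P_ly}>\Theta_j\nrm y\}.
\end{align*}
These sets are open, do not contain zero, and are invariant under
multiplication by nonzero scalars. The $O_j$ cover $\range(A)\setminus\{0\}$.
The $O_j'$ cover $Y\setminus\range(A)$, by the last assertion of
Proposition~\ref{prop:construct}. Define
$$
s_j(y)=w_j\frac{\dist(y,Y\setminus O_j)}{\nrm y},\qquad
s_j'(y)=w_j\frac{\dist(y,Y\setminus O_j')}{\nrm y},
$$
with value zero at $y=0$. Then $s=\sum_j(s_j+s_j')\le1$, and $s$ is continuous
and positive on $Y\setminus\{0\}$. Let
$$
X_0y=\sum_{j\ge1}\bigl(s_j(y)P_jy+s_j'(y)V_jy\bigr).
$$
This mapping is homogeneous. We have $0\le s_j\le w_j$ and
$|s_j(y)-s_j(y')|\,\nrm y\le2w_j\nrm{y-y'}$, and likewise for $s_j'$. Hence
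$X_0$ is Lipschitz with constant at most $\sum3w_j(L_j+\nrm{V_j})=3/2$.

\emph{The residuals.} The definitions of $O_j$ and $O_j'$ give
$$
\nrm{y_{n+1}-(1-s(y_n))y_n}\le\tfrac12s(y_n)\nrm{y_n}.
$$
Thus $\nrm{y_{n+1}}\le(1-s(y_n)/2)\nrm{y_n}$, and therefore
\begin{equation}\label{eq:dissip}
\sum_{n\ge m}s(y_n)\nrm{y_n}\le2\nrm{y_m}.
\end{equation}
Also $\nrm{y_{n+1}-y_n}\le\frac32s(y_n)\nrm{y_n}$, so $(y_n)$ converges. A
nonzero limit would contradict~\eqref{eq:dissip}, because $s$ is continuous and
positive there. Hence $y_n\to0$.

\emph{The errors.} Let $y=Ax$ and $e_n=x-x_n(y)$, so that $y_n=Ae_n$. For
$i,l\ge0$ put
$$
T_i=I-P_iA,\qquad W_l(e)=\sup_{i\ge l}\nrm{T_ie}.
$$
Then $\nrm e\le W_0(e)\le C\nrm e$ and $\nrm{P_iAe}\le2W_0(e)$. Split one step
as
$$
e_{n+1}=e'-\sum_jf_{n,j},\qquad e'=e_n-\sum_js_j(y_n)P_jy_n,
$$
where $f_{n,j}=s_j'(y_n)V_jy_n\in F_j$. By~\eqref{eq:calculus},
$$
T_ie'=\Bigl(1-\sum_{j>i}s_j(y_n)\Bigr)T_ie_n+\sum_{j>i}s_j(y_n)T_je_n .
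$$
This is a convex combination, so $W_l(e')\le W_l(e_n)$. Adding $f\in F_j$ to
the argument does not change $T_i$ if $i>j$, and changes it by at most
$M_j\nrm f$ if $i\le j$. Subtracting the $f_{n,j}$ one at a time and using the
continuity of each $T_i$, we obtain
\begin{equation}\label{eq:W}
W_l(e_{n+1})\le W_l(e_n)+\sum_{j\ge\max(l,1)}M_j\nrm{f_{n,j}}.
\end{equation}

Fix $\nu$, and let $W^*=\max_{n\le\nu}W_0(e_n)$. Suppose that $f_{m,j}\ne0$ for
some $m<\nu$, and take the first such $m$. Then $y_m\in O_j'$, and hence
$\Theta_j\nrm{y_m}\le2W^*$. With~\eqref{eq:dissip} this gives
$$
\sum_{n<\nu}M_j\nrm{f_{n,j}}\le2M_j\nrm{V_j}\nrm{y_m}\le2^{-j-1}W^* .
$$
The resulting bound is trivial if there is no such $m$. Summing~\eqref{eq:W}
with $l=0$ yields $W^*\le W_0(x)+W^*/2$, and so $W^*\le2C\nrm x$. Summing it
with $l\ge1$ then yields
$$
\nrm{e_\nu}\le\nrm{P_ly_\nu}+W_l(e_\nu)
\le L_l\nrm{y_\nu}+C\dist(x,F_{l-1})+2^{1-l}C\nrm x .
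$$
Letting first $\nu\to\infty$ and then $l\to\infty$ shows that $e_\nu\to0$.
\end{proof}

\begin{theorem}\label{thm:sum}
Let Assumption~\ref{ass:geo} hold, and let $\pi_N$ be linear. Then there is a
start, Lipschitz on $\overline{\range(A)}$ and with $\pi_NX_0=0$ and
$X_0\pi=X_0$, for which~\eqref{eq:S} is a regularization in the sense of
Definition~\ref{def:reg}.
\end{theorem}

\begin{proof}
Let $G_0\colon Y_0\to Z$ be the start of Proposition~\ref{prop:gated} for
$\At$, and let $G_k$ be its iterates in sum form. Put $X_0=\sigma G_0\pi$. As
$\sigma$ is a linear isometry, induction gives $X_k=\sigma G_k\pi$.
Now~\eqref{eq:reg1} and~\eqref{eq:reg2} follow from
Proposition~\ref{prop:gated} and~\eqref{eq:reduce}.
\end{proof}

\begin{remark}\label{rem:project}
If $\pi_N$ is not linear, the same induction still gives $qX_k=G_k\pi$. Hence
the projected iterates $(I-\pi_N)X_k=\sigma G_k\pi$ form a regularization for
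every operator that satisfies Assumption~\ref{ass:geo}.
\end{remark}

\subsection{Necessity of the linearity condition}

In this subsection $X$ is uniformly convex. Then so is $Z$, and $\sigma$ is
uniformly continuous on bounded sets, see Appendix~\ref{app:fund}.

\begin{lemma}\label{lem:necessary}
Suppose that, for some start, the iterates~\eqref{eq:S} satisfy
$X_ky\to\Ad y$ for all $y\in\range(A)$. Then
\begin{equation}\label{eq:cob}
X_k\At z=\sigma(z)-\sigma\bigl(z-qX_k\At z\bigr),\qquad z\in Z,\ k\ge0.
\end{equation}
If moreover $A$ is compact, then $z_n\rightharpoonup z$ implies
$\sigma(z_n)\rightharpoonup\sigma(z)$.
\end{lemma}

\begin{proof}
Let $y=\At z$. By~\eqref{eq:cocycle},
$$
X_ly+X_k(y-AX_ly)=X_ky+X_l(y-AX_ky).
$$
As $l\to\infty$ we have $y-AX_ly\to0$, so the left-hand side tends to
$\sigma(z)$. The right-hand side tends to $X_ky+\sigma(z-qX_ky)$. This
proves~\eqref{eq:cob}.

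Now let $A$ be compact and $w_n\rightharpoonup0$ in $Z$, so that
$\At w_n\to0$. By~\eqref{eq:cob},
$$
\sigma(z+w_n)-\sigma\bigl(w_n+z-qX_k\At(z+w_n)\bigr)\to X_k\At z
\qquad(n\to\infty).
$$
Here $z-qX_k\At(z+w_n)\to z-qX_k\At z$, and this limit tends to zero as
$k\to\infty$. The uniform continuity of $\sigma$ on bounded sets gives
\begin{equation}\label{eq:asadd}
\nrm{\sigma(z+w_n)-\sigma(w_n)-\sigma(z)}\to0 .
\end{equation}

It remains to prove that $\sigma(w_n)\rightharpoonup0$. We use the pairing
argument of Kakutani~\cite{Kakutani}. Fix $\xi\in X'$. Let
$\gamma\in[0,\nrm\xi]$ be the supremum of all existing limits
$\lim\xi(\sigma w_n)$, taken over weakly null sequences in $B_Z$. Consider one
such sequence, with limit $\beta$. Choose $\theta\in[3/4,1)$, depending only on
$Z$, such that $\nrm{u+v}\le2\theta$ whenever $u,v\in B_Z$ and
$\nrm{u-v}\ge1/2$.

For each $n$ and all large $m$ we have $\nrm{w_n+w_m}\le2\theta$. This is clear
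if $\nrm{w_n}\le1/2$, and otherwise it follows from
$\liminf_m\nrm{w_n-w_m}\ge\nrm{w_n}$. By~\eqref{eq:asadd} we can choose such an
$m=m(n)>n$ with
$$
\nrm{\sigma(w_n+w_m)-\sigma(w_n)-\sigma(w_m)}\le1/n .
$$
The sequence $(w_n+w_{m(n)})/(2\theta)$ is weakly null and lies in $B_Z$, and
its limit under $\xi\circ\sigma$ is $\beta/\theta$. Hence
$\gamma\le\theta\gamma$, and so $\gamma=0$. Since this holds for both $\xi$ and
$-\xi$, the assertion follows.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $X$ be separable and uniformly convex, and let $N\subset X$ be a closed
subspace of infinite codimension. The following are equivalent.
\begin{enumerate}
\item[(a)] The metric projection $\pi_N$ is linear.
\item[(b)] Every bounded linear operator with null-space $N$, from $X$ into a
uniformly convex space, has a start for which~\eqref{eq:S} is a regularization.
\item[(c)] Every compact operator $A\colon X\to\ell_2$ with null-space $N$ has
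a start for which the iterates~\eqref{eq:S} converge to $\Ad y$ for all
$y\in\range(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sum} shows that (a) implies (b), and (b) implies (c). Assume
(c). The separable space $Z$ admits a compact injection into $\ell_2$, so
$\sigma$ is weakly sequentially continuous by Lemma~\ref{lem:necessary}.

Fix $\xi\in X'$ and $z'\in Z$, and let $g=\xi\circ\sigma$. If
$w_n\rightharpoonup0$, then $g(v+w_n)-g(v)\to0$ uniformly for $v$ in bounded
sets. Indeed, any bounded sequence of points $v$ has a weakly convergent
subsequence, along which both terms have the same limit. As $Z$ is reflexive
and infinite-dimensional, it contains a normalized weakly null sequence
$(\omega_n)$. After passing to a subsequence we may assume that
\begin{equation}\label{eq:far}
|g(v+n\omega_n)-g(v)|\le1/n\qquad\text{whenever }\nrm v\le n .
\end{equation}

Put $u_n=z'+n\omega_n$. We construct an operator with $\At u_n\to0$ along a
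subsequence. The vectors $u_n/n$ are weakly null and their norms tend to one.
They therefore have a basic subsequence, see~\cite[Prop.~1.5.4]{AK}, and from
now on $n$ runs through its indices. The closed spans of $\{u_n:n\ge m\}$ then
have trivial intersection. So the functionals that vanish on all but finitely
many $u_n$ separate the points of $Z$. By separability, countably many of them,
$\psi_1,\psi_2,\dots$, each of norm one, already do. Define
$$
\At z=\Bigl(\frac{2^{-i}\,\psi_i(z)}{1+\max_n|\psi_i(u_n)|}\Bigr)_{i\ge1}
\in\ell_2 .
$$
This operator is compact and injective, and $\At u_n\to0$ by dominated
convergence.

Take a start for $A=\At q$ as in (c). For $z\in Z$ apply~\eqref{eq:cob} at
$z+u_n$:
$$
\xi\bigl(X_k\At(z+u_n)\bigr)=g(z+u_n)-g\bigl(z+u_n-qX_k\At(z+u_n)\bigr).
$$
Let $n\to\infty$. The continuity of $X_k$ and~\eqref{eq:far} give
$$
\xi(X_k\At z)=g(z+z')-g\bigl(z+z'-qX_k\At z\bigr).
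$$
Letting $k\to\infty$, we arrive at $g(z)=g(z+z')-g(z')$. Since $\xi$, $z$ and
$z'$ were arbitrary, $\sigma$ is additive, and (a) follows.
\end{proof}

\begin{remark}
Let $X=L^p(0,1)$ with $1<p<\infty$, $p\ne2$, and let $N$ consist of the
constants. Then~\eqref{eq:S} fails for \emph{every} compact operator with
null-space $N$ and every start. To see this, let $f$ be $1$-periodic, equal to
$1$ on $(0,\tau)$ and to $-2$ on $(\tau,1)$, where $\tau=2^{p-1}(1-\tau)$. The
functions $f_n(t)=f(nt)$ satisfy $\pi_Nf_n=0$, and they converge weakly to the
nonzero constant $(2^{p-1}-2)(1-\tau)$. Thus $qf_n\rightharpoonup0$, while
$\sigma(qf_n)=f_n$ is not weakly null, and Lemma~\ref{lem:necessary} applies.
If $Y$ is uniformly convex, then~\eqref{eq:P} can be started as a
regularization for each of these operators, by Theorem~\ref{thm:product}.
\end{remark}

\section{Comparison with Hilbert spaces}\label{sec:hilbert}

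For a compact injective operator with dense range between Hilbert spaces, the
truncated singular value expansions of $A^{-1}$ form a linear resolution. If
$\nrm A\le1$ and the $\lambda_j$ are taken to be the squared singular values,
then~\eqref{eq:filter} is the classical formula for $2^k$ Landweber steps,
see~\cite[Ch.~6]{EHN}.

The usual error analysis carries over to the start constructed in
Theorem~\ref{thm:universal}. If $\nrm{y^\delta-Ax}\le\delta$,
then~\eqref{eq:mean}, \eqref{eq:weights} and
Proposition~\ref{prop:construct} give, for every $l\ge1$,
$$
\nrm{x-X_ky^\delta}\le C\dist(x,F_{l-1})+C(1-\lambda_l)^{2^k}\nrm x
+2^{k/2}\delta .
$$
So we have convergence as $\delta\to0$ under the familiar stopping rule
$k\to\infty$, $2^k\delta^2\to0$.

Source conditions can be expressed by the same calculus. Let $\mu>0$, $v\in X$
and
$$
x=\sum_j\lambda_j^\mu\Delta_jAv=\sum_j(\lambda_j^\mu-\lambda_{j+1}^\mu)P_jAv .
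$$
The signed version of~\eqref{eq:calculus} gives
$\Delta_jAx=\lambda_j^\mu\Delta_jAv$. Hence
$x-X_kAx=\sum_jr(\lambda_j)\Delta_jAv$ with $r(t)=t^\mu(1-t)^{2^k}$. The
variation of $r$ on $[0,1]$ is at most $2(\mu2^{-k})^\mu$, and summation by
parts yields
$$
\nrm{x-X_ky^\delta}\le2(C+1)(\mu2^{-k})^\mu\nrm v+2^{k/2}\delta .
$$
Balancing the two terms gives the rate $\delta^{2\mu/(2\mu+1)}$. In contrast to
the Hilbert case, these source sets depend on the chosen resolution.

Finally, Theorem~\ref{thm:iff} singles out the Hilbert spaces. Let $X$ be
separable, uniformly convex and infinite-dimensional. Then~\eqref{eq:S} can be
started as a regularization for all operators $A\colon X\to\ell_2$ if and only
if the norm of $X$ comes from an inner product. Indeed, if the metric
projections onto all lines are linear, then Birkhoff orthogonality is additive
on the left. In dimension at least three, this characterizes inner product
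spaces by a theorem of James~\cite{James}.

\appendix

\section{Fundamentals}\label{app:fund}

\paragraph{\bf Liftings}
The following is a finite-dimensional version of the Bartle--Graves selection.

\begin{lemma}\label{lem:lift}
Let $T$ be a linear mapping of a normed space $W$ onto a finite-dimensional
normed space $E$, with $|\zeta|=\inf\{\nrm w:Tw=\zeta\}$. Then $T$ has a
homogeneous Lipschitz right inverse $h$, with values in a finite-dimensional
subspace, such that $\nrm{h(\zeta)}\le2|\zeta|$.
\end{lemma}

\begin{proof}
We may assume $E\neq\{0\}$. Choose a symmetric polytope $\Pi$ with
$\frac34B_E\subset\Pi\subset B_E$. The barycentric subdivision of its boundary
is symmetric. Assign to each vertex $\zeta$ of the subdivision a preimage
$h(\zeta)$ of norm at most $3/2$, in such a way that $h(-\zeta)=-h(\zeta)$.
Extend $h$ linearly to the cone over each simplex. The result is a homogeneous,
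continuous and piecewise linear right inverse, with finitely many pieces. On
the boundary of $\Pi$ we have $\nrm{h(\zeta)}\le3/2\le2|\zeta|$.
\end{proof}

\paragraph{\bf Consequences of Baire's theorem}
The first part of the next lemma is the necessity half of the criterion
in~\cite{VPP}. The second is the standard argument for operators whose range is
an $F_\sigma$-set, compare~\cite{BR}.

\begin{lemma}\label{lem:baire}
Under Assumption~\ref{ass:red}, let $G_n\colon\range(A)\to X$ be continuous
with $G_nAx\to x$ for all $x$. Then~\eqref{eq:N} holds. If the $G_n$ are defined
and continuous on $Y$, and $\nrm{G_ny}\to\infty$ for all $y\notin\range(A)$,
then~\eqref{eq:C} holds as well.
\end{lemma}

\begin{proof}
The sets
$$
S_m=\{x:\ \nrm{G_nAx-G_mAx}\le1\text{ for all }n\ge m\}
$$
cover $X$ and are closed for the norm $\nrm{A\,\cdot\,}$, hence also in $X$. By
Baire's theorem some $S_m$ contains a ball $x_0+rB_X$. It then contains
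$x_0+rA^{-1}(D)$, which is the closure of this ball for $\nrm{A\,\cdot\,}$. On
$S_m$ we have $\nrm{x-G_mAx}\le1$. So $G_mA$ is bounded on the ball, and by
continuity on its closure. Therefore the closure is bounded, which
is~\eqref{eq:N}.

For the second part, the sets $\{y:\sup_n\nrm{G_ny}\le m\}$ are closed in $Y$
and contained in $\range(A)$, and their preimages cover $X$. One of the
preimages contains a ball $x_0+rB_X$. Hence $Ax_0+rD\subset\range(A)$.
\end{proof}

\paragraph{\bf The minimum norm lifting}
In a reflexive and strictly convex space, best approximations from a closed
subspace exist and are unique. Consequently the metric projection is homogeneous
and commutes with translations by elements of the subspace. So $x-\pi_Nx$
depends only on $qx$, and it is the element of least norm in this coset. This
gives~\eqref{eq:reduce}. Since $q$ is open, $\sigma$ is continuous whenever
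$\pi_N$ is.

Now let $X$ be uniformly convex, and let $z_n,z_n'$ be bounded with
$\nrm{z_n-z_n'}\to0$. Then $\nrm{\sigma z_n}-\nrm{\sigma z_n'}\to0$ and
$$
\nrm{\sigma z_n+\sigma z_n'}\ge\nrm{z_n+z_n'}=2\nrm{\sigma z_n}+o(1).
$$
Hence $\nrm{\sigma z_n-\sigma z_n'}\to0$. Thus $\sigma$, and with it
$\pi_N=I-\sigma q$, is uniformly continuous on bounded sets.

\section{Proof of Proposition~\ref{prop:compact}}\label{app:compact}

We first describe one step of the construction. Let $F\subset X$ be
finite-dimensional, and let $K^0\subset Y$ be a closed subspace of finite
codimension. We shall find closed subspaces $K'\subset K\subset K^0$ of finite
codimension, and a continuous homogeneous mapping $P\colon Y\to X$ with values
in a finite-dimensional space, such that
\begin{enumerate}
\item[(i)] $Py$ depends only on $y+K'$, and $y-APy\in K$;
\item[(ii)] $P(y+Af)=Py+f$ for $f\in F$;
\item[(iii)] $P\bigl(\alpha APy+\beta(y-APy)\bigr)=\alpha Py$ for
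$\alpha,\beta\ge0$;
\item[(iv)] $\nrm{x-PAx}\le(5+10c)\nrm x$ and $\nrm{y-APy}\le126\nrm y$.
\end{enumerate}

\emph{The subspaces.} Intersect $K^0$ with the kernels of the functionals used
for~\eqref{eq:norming}, and with those of finitely many functionals that norm
$A(F)$ up to a factor two. The resulting space $K$ satisfies, for $f\in F$,
\begin{equation}\label{eq:K}
\begin{aligned}
\nrm f&\le2c\nrm x&&\text{if }A(x-f)\in K,\\
\nrm{Af}&\le2\nrm y&&\text{if }y-Af\in K.
\end{aligned}
\end{equation}
The dense subspace $\range(A)$ meets each coset of $K$ in a dense subset of
that coset. So Lemma~\ref{lem:lift} applies to $X$, normed by
$\nrm{A\,\cdot\,}$, and its mapping onto $Y/K$. As the lifting takes values in
a finite-dimensional space, there is $t_0>0$ such that every $y\in Y$ admits
$v\in X$ with
\begin{equation}\label{eq:v}
y-Av\in K,\qquad\nrm{Av}\le2\nrm y,\qquad\nrm v\le t_0\nrm y .
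\end{equation}
The image of $A(B_X)$ in $Y/A(F)$ is totally bounded. Norming functionals for a
sufficiently fine finite net form a finite set $\Psi\subset B_{Y'}$, vanishing
on $A(F)$, with
\begin{equation}\label{eq:Psi}
\dist(Ax,A(F))\le\max_{\psi\in\Psi}|\psi(Ax)|+\nrm x/t_0,\qquad x\in X.
\end{equation}
Let $K'$ be the intersection of $K$ with the kernels of all $\psi\in\Psi$. Let
$Q$ be the quotient mapping of $Y$ onto $E=Y/(K'+A(F))$, and put $H=Q(K)$.

\emph{A decomposition of $E$.} Denote by $a_0$ and $b_0$ the quotient norms
induced on $E$ by $QA\colon X\to E$ and $Q\colon Y\to E$. Choose strictly convex
norms $a,b$, of class $C^\infty$ away from zero, with $a_0\le a\le2a_0$ and
$b_0\le b\le2b_0$. By Sard's theorem there is $t\in[t_0,2t_0]$ which is not a
critical value of $a/b$ on $H\setminus\{0\}$. Consider the norm
$$
\kappa(\zeta)=\min\{a(u)+t\,b(r):\ \zeta=u+r,\ r\in H\},
$$
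a version of Peetre's $K$-functional. Given $\zeta$, take a linear functional
$\eta\le\kappa$ with $\eta(\zeta)=\kappa(\zeta)$. Then $\eta\le a$ on $E$ and
$\eta\le tb$ on $H$. A decomposition $\zeta=u+r$ is optimal exactly when
\begin{equation}\label{eq:rays}
\eta(u)=a(u)\quad\text{and}\quad\eta(r)=t\,b(r).
\end{equation}
By strict convexity, each of these equations describes a ray or $\{0\}$. The
two rays cannot be opposite, because $\eta$ is positive on both. If they had a
common point $d\ne0$, then $a$ and $tb$ would have the same value and the same
derivative along $H$ at $d$, so that $t$ would be a critical value of $a/b$.
Hence the optimal decomposition is unique.

By uniqueness and compactness, $u=u(\zeta)$ is homogeneous and continuous. For
$\alpha,\beta\ge0$ we have
$\kappa(\alpha u+\beta r)\ge\eta(\alpha u+\beta r)=a(\alpha u)+t\,b(\beta r)$,
and therefore
\begin{equation}\label{eq:sun}
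u(\alpha u+\beta r)=\alpha u .
\end{equation}

\emph{The mapping $P$.} Let $h$ be the lifting of Lemma~\ref{lem:lift} for $QA$
and $a_0$. For $y\in Y$ put $u=u(Qy)$. Then $y-Ah(u)\in K+A(F)$, and this sum is
direct by~\eqref{eq:K}. We define $Py=h(u)+f$, where $f\in F$ is determined by
$y-APy\in K$. This mapping is continuous and homogeneous. Properties (i) and
(ii) are immediate, and (iii) follows from~\eqref{eq:sun}, since $QAPy=u$.

If $y=Ax$, then $a(u)\le a(Qy)\le2\nrm x$, so $\nrm{h(u)}\le4\nrm x$.
By~\eqref{eq:K} we have $\nrm f\le10c\nrm x$, which proves the first bound
in~(iv). For general $y$, comparison with $Qy=QAv+Q(y-Av)$ and~\eqref{eq:v}
gives $\kappa(Qy)\le8t\nrm y$. Hence $b_0(u)\le9\nrm y$ and
$\nrm{h(u)}\le32t_0\nrm y$. Each $\psi\in\Psi$ satisfies
$|\psi|\le b_0\circ Q$, so~\eqref{eq:Psi} yields
$\dist(Ah(u),A(F))\le41\nrm y$. Thus $\dist(y-APy,A(F))\le42\nrm y$. The second
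line of~\eqref{eq:K} shows that $\nrm w\le3\dist(w,A(F))$ for $w\in K$, and the
second bound in~(iv) follows.

\emph{The resolution.} Begin with $F_0=\{0\}$ and $K_0'=Y$. Apply the step with
$F=F_{j-1}$ and $K^0=K_{j-1}'$ to obtain $K_j$, $K_j'$ and $P_j$. Let $F_j$ be
spanned by $F_{j-1}$, the values of $P_j$, and the $j$th member of a dense
sequence in $X$. By (ii) and (iv),
\begin{align*}
\nrm{x-P_jAx}&\le(5+10c)\dist(x,F_{j-1})\to0,\\
\nrm{y-AP_jy}&\le126\dist(y,A(F_{j-1}))\to0 .
\end{align*}
To verify~\eqref{eq:calculus}, let $a$ and $s_i$ now be the scalars in
Definition~\ref{def:res}, and put $\alpha=a-\sum_{i\ge j}s_i\ge0$ and
$\beta=\alpha+s_j$. For $i>j$ we have $y-AP_iy\in K_i\subset K_j'$. Modulo
$K_j'$, the argument of $P_j$ in~\eqref{eq:calculus} therefore equals
$$
\alpha AP_jy+\beta(y-AP_jy)-A\sum_{i<j}s_iP_iy .
$$
By (i)--(iii), its image under $P_j$ is $\alpha P_jy-\sum_{i<j}s_iP_iy$. This
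is the right-hand side of~\eqref{eq:calculus}.\qed

\begin{thebibliography}{99}

\bibitem{AK} F.~Albiac and N.~J.~Kalton, \emph{Topics in Banach Space Theory},
Springer, New York, 2006.

\bibitem{BR} J.~Bourgain and H.~P.~Rosenthal, \emph{Applications of the theory
of semi-embeddings to Banach space theory}, J. Funct. Anal. \textbf{52} (1983),
149--188.

\bibitem{EHN} H.~W.~Engl, M.~Hanke and A.~Neubauer, \emph{Regularization of
Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{James} R.~C.~James, \emph{Inner products in normed linear spaces},
Bull. Amer. Math. Soc. \textbf{53} (1947), 559--564.

\bibitem{Kadets} M.~I.~Kadets, \emph{Nonlinear operator bases in a Banach
space} (Russian), Teor. Funktsii Funktsional. Anal. i Prilozhen. \textbf{2}
(1966), 128--130.

\bibitem{Kakutani} S.~Kakutani, \emph{Weak convergence in uniformly convex
spaces}, T\^ohoku Math. J. \textbf{45} (1938), 188--193.

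\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach
Spaces~II}, Springer, Berlin, 1979.

\bibitem{MH} P.~Math\'e and B.~Hofmann, \emph{Regularization of the metric
generalized inverse in Banach spaces and the dichotomy phenomenon},
arXiv:2606.26730 (2026).

\bibitem{SLS} F.~Sch\"opfer, A.~K.~Louis and T.~Schuster, \emph{Nonlinear
iterative methods for linear ill-posed problems in Banach spaces}, Inverse
Problems \textbf{22} (2006), 311--329.

\bibitem{Schulz} G.~Schulz, \emph{Iterative Berechnung der reziproken Matrix},
Z. Angew. Math. Mech. \textbf{13} (1933), 57--59.

\bibitem{Sz} A.~Szankowski, \emph{Subspaces without the approximation
property}, Israel J. Math. \textbf{30} (1978), 123--129.

\bibitem{VPP} V.~A.~Vinokurov, Yu.~I.~Petunin and A.~N.~Plichko,
\emph{Measurability and regularizability of mappings inverse to continuous
linear operators}, Math. Notes \textbf{26} (1979), 781--785.

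\bibitem{WW} H.~Wang and Y.~Wang, \emph{Metric generalized inverse of linear
operator in Banach space}, Chinese Ann. Math. Ser. B \textbf{24} (2003),
509--520.

\end{thebibliography}
\end{document}
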